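\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{Poincar\'e map assignment by periodic feedback\\ for reversible evolution systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a bounded periodic feedback can turn the Poincar\'e map of a linear control system into any prescribed invertible operator. The state space is an infinite-dimensional separable real Hilbert space, the free dynamics is reversible, and the control operator is bounded. For a time-invariant system with minimal exact control time $T_0$, this is possible if and only if the period exceeds $2T_0$. For a time-periodic system, we assume a unique continuation property and that the earliest time of observability increases strictly with the starting time. Assignment is then possible if and only if one period splits into two intervals, each of which carries an observability inequality. The monotonicity assumption cannot be dropped.
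\end{abstract}

\section{Introduction}

\paragraph{Control system.}
Let $Y$ and $U$ be separable real Hilbert spaces with $\dim Y=\infty$, and let $T>0$. We consider
\begin{equation}\label{sys}
y'(t)=[A+D(t)]y(t)+B(t)u(t),\qquad t\in\R^+=[0,\infty),
\end{equation}
with two standing hypotheses.
\begin{itemize}
\item[$(H_1)$] The operator $A$ generates a $C_0$-group $S(\cdot)$ on $Y$, and $D\in L^1_{loc}(\R^+;\cL(Y))$ is $T$-periodic.
\item[$(H_2)$] The function $B\in L^\infty(\R^+;\cL(U,Y))$ is $T$-periodic.
\end{itemize}
For operator-valued functions, $L^\infty$ means strongly measurable and essentially bounded. The evolution system $\Phi(t,s)$ generated by $A+D(\cdot)$ is defined for all $t,s\ge0$ and takes values in the group $GL(Y)$ of invertible operators.

A \emph{$T$-periodic feedback} is a $T$-periodic function $K\in L^\infty(\R^+;\cL(Y,U))$. We write $\Phi_K$ for the evolution system generated by $A+D(\cdot)+B(\cdot)K(\cdot)$. Our object is the set of closed-loop Poincar\'e maps
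\[
\cP_T=\{\Phi_K(T,0)\mid K\text{ is a $T$-periodic feedback}\}\subset GL(Y).
\]
For $m\in\mathbb N^+$, the set $\cP_{mT}$ is defined by regarding \eqref{sys} as $mT$-periodic.

Xu \cite{Xu}, extending \cite{TWX}, characterized periodic stabilizability by a detectability inequality. That inequality decides whether $\cP_T$ contains an operator of spectral radius less than one. We ask which inequality decides whether $\cP_T=GL(Y)$.

\paragraph{Concepts on observability.}
Let $\varphi(t;\psi)=\Phi(0,t)^*\psi$ be the solution of the adjoint equation with $\varphi(0)=\psi$. All time intervals below are compact subintervals of $\R^+$.
\begin{itemize}
\item An interval $J$ is \emph{observable} if there is $C>0$ such that
\begin{equation}\label{obs}
\|\psi\|\le C\|B(\cdot)^*\varphi(\cdot;\psi)\|_{L^2(J;U)}\qquad\text{for all }\psi\in Y.
\end{equation}
By duality, this is exact controllability over $J$. For $J=[0,nT]$, it is the inequality of \cite{Xu} with $\delta=0$.
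\item An interval is \emph{essentially observable} if \eqref{obs} holds on a closed subspace of finite codimension.
\item For $a\ge0$, we set $\tau(a)=\inf\{b\ge a\mid [a,b]\text{ is observable}\}\in[a,\infty]$.
\end{itemize}
The next two hypotheses are assumed only where indicated.
\begin{itemize}
\item[$(H_3)$] Every essentially observable interval is observable. Equivalently, if $B(\cdot)^*\varphi(\cdot;\psi)$ vanishes on such an interval, then $\psi=0$.
\item[$(H_4)$] The function $\tau$ is finite and strictly increasing.
\end{itemize}

\paragraph{Main results.}
The answer is given by two observability inequalities within one period.

\begin{theorem}\label{thm1}
Under $(H_1)$--$(H_4)$, the following statements are equivalent.
\begin{itemize}
\item[$(E_1)$] $\cP_T=GL(Y)$.
\item[$(E_2)$] Every orthogonal operator on $Y$ is at norm distance less than $1$ from $\cP_T$.
\item[$(E_3)$] There is $t_*\in(0,T)$ such that both $[0,t_*]$ and $[t_*,T]$ are observable.
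\end{itemize}
\end{theorem}

A time-invariant system has every period, and it needs neither $(H_3)$ nor $(H_4)$.

\begin{theorem}\label{thm2}
Let $A$ generate a $C_0$-group, let $D=0$, and let $B\in\cL(U,Y)$ be constant. Let $T_0=\tau(0)\in[0,\infty]$ be the minimal exact control time.
\begin{enumerate}[(i)]
\item If $T\le T_0$, then $\cP_T$ has empty interior in $\cL(Y)$.
\item If $T_0<T\le 2T_0$, then $\cP_T$ has nonempty interior, but it misses the open ball of radius $1$ around some orthogonal operator.
\item If $T>2T_0$, then $\cP_T=GL(Y)$.
\end{enumerate}
\end{theorem}

Without $(H_4)$, the doubling persists up to a bounded number of periods.

\begin{theorem}\label{thm3}
Assume $(H_1)$--$(H_2)$. Then $\cP_{mT}=GL(Y)$ for some $m\in\mathbb N^+$ if and only if $[0,nT]$ is observable for some $n\in\mathbb N^+$. The smallest such integers satisfy $m\le 4n+2$. If $(H_3)$ also holds, then
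\[
2n-1\le m\le 2n+2.
\]
\end{theorem}

We comment on these results and on earlier work.
\begin{itemize}
\item In finite dimension, Brunovsk\'y \cite{Brunovsky} related controllability to the assignment of Floquet multipliers by periodic feedback. Brockett \cite{Brockett} studied the assignment of the transition matrix itself. Abdelgalil and Georgiou \cite{AG} proved that, for a controllable pair of constant matrices, every matrix with positive determinant can be reached in any positive time. Time-varying matrices are treated in \cite{LZT}. We know of no earlier result on assigning the whole map in infinite dimension.
\item Controllable pairs of matrices have $T_0=0$, so they do not reveal the threshold $2T_0$. For the wave equation of Example \ref{exwave}, the threshold is twice the geometric control time.
\item The proof in \cite{AG} writes the target as a product of five factors built from positive definite matrices, and spends one observable interval on each factor. To manage with two intervals, we show that arbitrary invertible operations on certain infinite-dimensional subspaces can be performed, approximately, in very short time. One observable interval, with such an operation at each end, then reaches enough operators that any target is a product of two of them.
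\end{itemize}

Section 2 contains the proofs. Section 3 discusses the hypotheses and gives examples.

\section{Proofs of the main results}

We first remove the free dynamics. Put
\[
\cB(t)=\Phi(0,t)B(t),\qquad W_J=\int_J\cB(t)\cB(t)^*\,dt .
\]
Operator integrals and differential equations are understood in the strong sense. Since $\langle W_J\psi,\psi\rangle=\|B^*\varphi(\cdot;\psi)\|^2_{L^2(J;U)}$, an interval $J$ is observable exactly when $W_J$ is invertible. It is essentially observable exactly when $W_J$ is Fredholm. The operator $W_J$ is locally Lipschitz in norm as a function of the endpoints of $J$, so both properties are open. In particular, $[a,b]$ is observable if and only if $b>\tau(a)$. Periodicity gives
\begin{equation}\label{shift}
W_{J+T}=\Phi(0,T)W_J\Phi(0,T)^*,\qquad \tau(a+T)=\tau(a)+T.
\end{equation}

For $J=[a,b]$, let $\cR(J)\subset GL(Y)$ be the set of final values $X(b)$ of the equations
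\begin{equation}\label{X}
X'(t)=\cB(t)F(t)X(t),\qquad X(a)=I,\qquad F\in L^\infty(J;\cL(Y,U)).
\end{equation}
The substitution $F(t)=K(t)\Phi(t,0)$, $\Phi_K(t,0)=\Phi(t,0)X(t)$ shows that
\begin{equation}\label{PR}
\cP_T=\Phi(T,0)\cR([0,T]).
\end{equation}
The set $\cR(J)$ contains $I$ and increases with $J$. Also, $\cR([a,c])=\cR([b,c])\cR([a,b])$ for $a\le b\le c$. If $V=X(b)\in\cR(J)$, then $(V^*-I)\psi=\int_JX^*F^*\cB^*\psi\,dt$. Hence there is $C_V$ such that
\begin{equation}\label{basic}
\|(V^*-I)\psi\|\le C_V\|W_J^{1/2}\psi\|\qquad\text{for all }\psi\in Y.
\end{equation}

We write $\Pi_E$ for the orthogonal projection onto a closed subspace $E$, and $[G]=\max\{\|G\|,\|G^{-1}\|\}$ for $G\in GL(Y)$. An operator $\Sigma\in\cL(Y)$, not necessarily symmetric, is \emph{coercive} if $\langle\Sigma y,y\rangle\ge c\|y\|^2$ for some $c>0$ and all $y$. Coercive operators are invertible.

The first lemma describes what one observable interval achieves. It uses the path of \cite{Brockett}, and its part (i) extends \cite[Proposition 2]{AG}, with the same idea of proof.

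\begin{lemma}\label{sweep}
\begin{enumerate}[(i)]
\item If $J$ is observable and $\Sigma$ is coercive, then $\Sigma W_J^{-1}\in\cR(J)$.
\item The set $\cR(J)$ has nonempty interior if and only if $J$ is observable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $J=[a,b]$, $W=W_J$ and $V=\Sigma W^{-1}$. The path
\[
X(t)=I+W_{[a,t]}W^{-1}(V-I)
\]
joins $I$ to $V$. Put $\Sigma_1=W^{-1/2}\Sigma W^{-1/2}$ and $p=W^{-1/2}W_{[a,t]}W^{-1/2}$. Then $\Sigma_1$ is coercive, $0\le p\le I$, and
\[
W^{-1/2}X(t)W^{1/2}=I+p(\Sigma_1-I).
\]
This operator is invertible if and only if
\[
I+p^{1/2}(\Sigma_1-I)p^{1/2}=(I-p)+p^{1/2}\Sigma_1p^{1/2}
\]
is invertible, and the latter is coercive. By continuity, $X(\cdot)^{-1}$ is bounded on $J$. So \eqref{X} holds with $F(t)=\cB(t)^*W^{-1}(V-I)X(t)^{-1}$.

(ii) Coercive operators form a nonempty open set, so (i) gives one direction. Conversely, let $V$ be an interior point of $\cR(J)$. Apply \eqref{basic} to $V$ and to $(1+\varepsilon)V$, and subtract. This gives $\varepsilon\|V^*\psi\|\le C\|W_J^{1/2}\psi\|$, so $J$ is observable.
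\end{proof}

The second lemma is the obstruction that forces two intervals.

\begin{lemma}\label{obstruction}
If $(E_2)$ holds, then there is $t\in(0,T)$ such that $[0,t]$ and $[t,T]$ are both essentially observable.
\end{lemma}

\begin{proof}
Suppose there is no such $t$. The sets
\[
\{t\mid W_{[0,t]}\text{ is Fredholm}\}\quad\text{and}\quad\{t\mid W_{[t,T]}\text{ is Fredholm}\}
\]
are open in $[0,T]$. The first omits $0$, the second omits $T$, and they are disjoint. By connectedness, some $t$ lies in neither.

For this $t$, the spectral projections of $W_{[0,t]}$ and $W_{[t,T]}$ on $[0,\varepsilon]$ have infinite rank for every $\varepsilon>0$. Choose orthonormal vectors alternately from their ranges, with $\varepsilon=4^{-k}$ at step $k$. We obtain closed infinite-dimensional subspaces $N_1\perp N_2$ such that $W_{[0,t]}^{1/2}|_{N_1}$ and $W_{[t,T]}^{1/2}|_{N_2}$ are compact.

Fix a closed subspace $N\subset N_1$ with $\dim N=\dim(N_1\ominus N)=\infty$. The space $\widetilde N_2=\Phi(0,T)^*N_2$ has infinite dimension and codimension. So there is an orthogonal operator $P_0$ with $P_0^*\widetilde N_2=N^\perp$. By $(E_2)$, some $P\in\cP_T$ satisfies $\|P-P_0\|<1$. Consider
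\[
Q_0=\Pi_{N_1^\perp}P_0^*|_{\widetilde N_2},\qquad Q=\Pi_{N_1^\perp}P^*|_{\widetilde N_2},
\]
as operators into $N_1^\perp$. We have $Q_0Q_0^*=I$, $\dim\ker Q_0=\infty$ and $\|Q-Q_0\|<1$. Hence $QQ_0^*$ is invertible, and $x\mapsto x-Q_0^*(QQ_0^*)^{-1}Qx$ maps $\ker Q_0$ injectively into $\ker Q$. With $V=\Phi(0,T)P$, it follows that
\[
\mathcal N=\{x\in N_2\mid V^*x\in N_1\}
\]
is infinite-dimensional.

By \eqref{PR}, $V=V_2V_1$ with $V_1\in\cR([0,t])$ and $V_2\in\cR([t,T])$. For $x\in\mathcal N$,
\[
V_1^*(x-V^*x)=V_1^*(V_2^*-I)x-(V_1^*-I)V^*x .
\]
By \eqref{basic}, the right side defines a compact operator on $\mathcal N$. The left side is bounded below, since $V_1$ is invertible and $x\perp V^*x$. This is a contradiction.
\end{proof}

The construction of feedbacks rests on the following notion.

\begin{definition}
An interval is \emph{linked} if it is the union of three consecutive intervals $J_-,J_0,J_+$ such that $J_0$ is observable and $W_{J_+}W_{J_0}^{-1}W_{J_-}$ is not compact.
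\end{definition}

By \eqref{shift}, this property is invariant under translation by $T$. The next lemma derives it from the blow-up of $W_J^{-1}$ as $J$ shrinks to a critical interval.

\begin{lemma}\label{link}
Assume $(H_3)$. If $a<b$ and $\tau(a)<\tau(b)<d$, then $[a,d]$ is linked.
\end{lemma}

\begin{proof}
Put $c=\tau(b)$. Then $[a,c]$ and $[b,d]$ are observable, and $[b,c]$ is not. For $s\in[0,1]$, let
\[
J(s)=[\,b-s(b-a),\ c+s(d-c)\,].
\]
Let $s_0\in[0,1)$ be the largest $s$ for which $J(s)$ is not observable. For $s\in(s_0,1)$, put $J_0=J(s)$, and let $J_-$ and $J_+$ be the remaining left and right parts of $[a,d]$.

Suppose $[a,d]$ is not linked. The nonnegative operators $p_\pm=W_{J_0}^{-1/2}W_{J_\pm}W_{J_0}^{-1/2}$ then have compact products $p_+p_-$ and $p_-p_+$. Writing $\equiv$ for equality modulo compact operators, we get
\[
(I+p_-+p_+)^{-1}\equiv(I+p_-)^{-1}(I+p_+)^{-1},\qquad
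\bigl(I-(I+p_-)^{-1}\bigr)\bigl(I-(I+p_+)^{-1}\bigr)\equiv0 .
\]
Therefore $I\equiv(I+p_-)^{-1}+(I+p_+)^{-1}-(I+p_-+p_+)^{-1}$. Multiplying on both sides by $W_{J_0}^{-1/2}$ gives
\[
W_{J(s)}^{-1}\equiv W_{J_-\cup J_0}^{-1}+W_{J_0\cup J_+}^{-1}-W_{[a,d]}^{-1}.
\]
Since $J_-\cup J_0\supset[a,c]$ and $J_0\cup J_+\supset[b,d]$, the right side has norm at most some $C$ independent of $s$. So the essential spectrum of $W_{J(s)}$ lies in $[1/C,\infty)$. Letting $s\downarrow s_0$, we find that $W_{J(s_0)}$ is Fredholm. By $(H_3)$, $J(s_0)$ is observable, a contradiction.
\end{proof}

In the next three lemmas we fix a linked interval $J=J_-\cup J_0\cup J_+$, and we put
\[
W=W_{J_0},\qquad b_0=\operatorname*{ess\,sup}_{t\in J}\|\cB(t)\|^2 .
\]
We first find short time intervals in $J_\pm$ on which the control acts almost like a constant operator $\beta_\pm$ of infinite rank.

\begin{lemma}\label{short}
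There is $\kappa>0$ with the following property. For every $\eta>0$, there are $h>0$, intervals $[t_\pm,t_\pm+h]\subset J_\pm$, and operators $\Psi_\pm\in\cL(\ell^2,Y)$ with $\|\Psi_\pm\|\le2$, such that $\beta_\pm=h^{-1}W_{[t_\pm,t_\pm+h]}\Psi_\pm$ satisfy
\begin{gather}
\|h^{-1}W_{[t_\pm,t_\pm+sh]}\Psi_\pm-s\beta_\pm\|\le\eta\qquad\text{for all }s\in[0,1],\label{flat}\\
\beta_+^*W^{-1}\beta_-\in GL(\ell^2),\qquad \|(\beta_+^*W^{-1}\beta_-)^{-1}\|\le4/\kappa.\label{pair}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $t_\pm$ and $\kappa$.}
The operator $\Theta=W_{J_+}W^{-1}W_{J_-}$ is not compact. So there is an orthonormal sequence $(\psi_k^-)$ with $\|\Theta\psi_k^-\|\ge c>0$. Put $\psi_k^+=\Theta\psi_k^-/\|\Theta\psi_k^-\|$. Both sequences are weakly null and consist of unit vectors, and
\[
\langle W_{J_+}\psi_k^+,W^{-1}W_{J_-}\psi_k^-\rangle\ge c .
\]

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\widehat Y$ be the ultrapower of $Y$, that is, the Hilbert space of bounded sequences with inner product $\lim_{\mathcal U}\langle x_k,y_k\rangle$, modulo null vectors. Bounded operators on $Y$ act on $\widehat Y$ term by term. Let $\widehat\psi_\pm$ be the classes of $(\psi_k^\pm)$.

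The maps $r\mapsto W_{[0,r]}\widehat\psi_\pm$ are Lipschitz on $J$ with values in a Hilbert space. They therefore have derivatives $v_\pm(r)$ almost everywhere and are the integrals of these derivatives. Thus
\[
\int_{J_+}\int_{J_-}\langle v_+(r),W^{-1}v_-(r')\rangle\,dr'\,dr\ge c .
\]
Choose interior points $t_\pm$ of $J_\pm$ at which the derivatives exist and
\[
\kappa:=\langle v_+(t_+),W^{-1}v_-(t_-)\rangle>0 .
\]

\emph{Step 2: choice of $h$.}
Given $\eta$, fix a finite set $\mathcal G\subset[0,1]$ that is $\eta/(8b_0)$-dense. Write $\Omega_\pm(s)=h^{-1}W_{[t_\pm,t_\pm+sh]}$. As $h\to0$, we have $\Omega_\pm(s)\widehat\psi_\pm\to sv_\pm(t_\pm)$. Fix $h$ so small that $[t_\pm,t_\pm+h]\subset J_\pm$ and
\begin{gather*}
\|(\Omega_\pm(s)-s\Omega_\pm(1))\widehat\psi_\pm\|<\eta/2\qquad\text{for } s\in\mathcal G,\\
\kappa_h:=\langle\Omega_+(1)\widehat\psi_+,W^{-1}\Omega_-(1)\widehat\psi_-\rangle>\kappa/2 .
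\end{gather*}
Pass to a subsequence of indices along which these finitely many ultralimits are ordinary limits.

\emph{Step 3: choice of $\Psi_\pm$.}
Suppose $(x_k)$ and $(y_k)$ are weakly null and $\langle x_k,y_k\rangle\to\mu$. Choosing indices inductively, we find a subsequence along which the matrix $(\langle x_k,y_l\rangle)_{k,l}-\mu I$ has Hilbert--Schmidt norm as small as we wish. The bound persists for further subsequences.

Apply this fact in turn to the following finitely many pairs:
\begin{itemize}
\item $x_k=y_k=\psi_k^\pm$;
\item $x_k=y_k=(\Omega_\pm(s)-s\Omega_\pm(1))\psi_k^\pm$, for $s\in\mathcal G$;
\item $x_k=\Omega_+(1)\psi_k^+$ and $y_k=W^{-1}\Omega_-(1)\psi_k^-$.
\end{itemize}
After relabelling, let $\Psi_\pm$ send the $k$-th basis vector of $\ell^2$ to $\psi_k^\pm$. The three cases give, respectively, $\|\Psi_\pm\|\le2$, the bound \eqref{flat} with $\eta/2$ for $s\in\mathcal G$, and $\|\beta_+^*W^{-1}\beta_--\kappa_hI\|\le\kappa/4$. The last bound implies \eqref{pair}. The left side of \eqref{flat} is $4b_0$-Lipschitz in $s$, so \eqref{flat} holds on all of $[0,1]$.
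\end{proof}

We have $\|\beta_\pm\|\le2b_0$. Together with \eqref{pair}, this shows that $\beta_\pm$ are bounded below, uniformly in $\eta$. So the spaces
\[
E_\pm=\Ran\beta_\pm
\]
are closed and infinite-dimensional. They depend on $\eta$, and for this reason we need constants that do not.

\begin{lemma}\label{gate}
For every $M\ge1$ there is $C(M)$, independent of $\eta$, with the following property, for either sign. If $G\in GL(Y)$, $[G]\le M$ and $\Ran(G-I)\subset E_\pm$, then some $\widetilde G\in\cR(J_\pm)$ satisfies $\|\widetilde G-G\|\le C(M)\eta$.
\end{lemma}

\begin{proof}
We omit the subscript $\pm$ on $E$, $\beta$, $\Psi$ and $t$. We first show that
\begin{equation}\label{five}
G=e^{L_5}\cdots e^{L_1},\qquad \Ran L_i\subset E,\qquad \|L_i\|\le\pi+M .
\end{equation}
Both $G$ and $G^{-1}$ differ from $I$ by an operator with range in $E$. So, on $E\oplus E^\perp$,
\[
G=\begin{pmatrix}\gamma&\xi\\0&I\end{pmatrix}
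=\exp\begin{pmatrix}0&\xi\\0&0\end{pmatrix}\cdot\begin{pmatrix}\gamma&0\\0&I\end{pmatrix},
\qquad \gamma\in GL(E),\quad[\gamma]\le M .
\]
Write the polar decomposition as $\gamma=Oe^{\log|\gamma|}$, with $O$ orthogonal on $E$. Let $\rho$ equal $-I$ on $\ker(O+I)$ and $I$ on its orthogonal complement in $E$. Then $O=O_1\rho$, where $O_1$ is orthogonal and does not have the eigenvalue $-1$. The principal logarithm of $O_1$, defined by Borel calculus on the complexification, is therefore real, of norm at most $\pi$.

A reflection whose $(-1)$-eigenspace is infinite-dimensional equals $e^{\pi j}$, where $j$ is an orthogonal complex structure on that eigenspace and is zero on its complement. Either $\rho$ is such a reflection, or $\rho=(-I)(-\rho)$ is a product of two. Extending all logarithms by zero on $E^\perp$ proves \eqref{five}.

Put $\Lambda(s)=5(\beta^*\beta)^{-1}\beta^*L_i$ for $(i-1)/5\le s<i/5$. This function is bounded uniformly in $\eta$. The solution of $X_0'=\beta\Lambda X_0$, $X_0(0)=I$, satisfies $X_0(1)=G$. On $[t,t+h]$, use in \eqref{X} the gain
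\[
F(t+sh)=h^{-1}\cB(t+sh)^*\Psi\Lambda(s).
\]
In the variable $s$, the equation becomes $X'=\alpha\Lambda X$, where $\alpha(s)=\cB(t+sh)\cB(t+sh)^*\Psi$ and $\|\alpha(s)\|\le2b_0$. In particular, $X$ is bounded uniformly in $\eta$.

By \eqref{flat}, $\|\int_0^s(\alpha-\beta)\|\le\eta$. Hence $\Delta(s)=\int_0^s(\alpha-\beta)\Lambda$ satisfies $\|\Delta(s)\|\le10\eta\sup\|\Lambda\|$. Integration by parts gives
\[
X(s)-X_0(s)=\Delta(s)X(s)-\int_0^s\Delta\,\alpha\Lambda X+\int_0^s\beta\Lambda(X-X_0).
\]
Gronwall's inequality yields $\|X(1)-G\|\le C(M)\eta$. We take $\widetilde G=X(1)$.
\end{proof}

The approximation errors can be absorbed by the observable middle interval.

\begin{lemma}\label{one}
For every $M\ge1$, there are closed infinite-dimensional subspaces $E_-,E_+\subset Y$ such that $\cR(J)$ contains every $X\in GL(Y)$ with $[X]\le M$ and the following property:
\begin{equation}\label{cover}
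\text{each }y\in Y\text{ equals }Xe_-+e_+\text{ for some }e_\pm\in E_\pm\text{ with }\|e_-\|\le M\|y\|.
\end{equation}
\end{lemma}

\begin{proof}
Take $E_\pm=\Ran\beta_\pm$, with $\eta$ to be fixed at the end, and let $X$ be as stated. For $\psi\in E_+^\perp$, property \eqref{cover} gives $\|\psi\|^2=\langle e_-,X^*\psi\rangle$ with $\|e_-\|\le M\|\psi\|$. Hence
\begin{equation}\label{below}
\|\Pi_{E_-}X^*\psi\|\ge\|\psi\|/M\qquad\text{for }\psi\in E_+^\perp .
\end{equation}
By \eqref{pair}, the operator
\[
Q=\beta_-(\beta_+^*W^{-1}\beta_-)^{-1}\beta_+^*W^{-1}
\]
is well defined. It is a projection onto $E_-$ that vanishes on $WE_+^\perp$. Put
\[
L=\Pi_{E_-}X^*W^{-1}(I-Q),\qquad \mu=M^2(1+M\|W\|),\qquad G_-=I-\mu L .
\]
Then $\Ran L\subset E_-\subset\ker L$, so $G_-^{-1}=I+\mu L$. Moreover, $LW\psi=\Pi_{E_-}X^*\psi$ for $\psi\in E_+^\perp$. For such $\psi$, the operator $Z=XG_-^{-1}W$ satisfies, by \eqref{below},
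\[
\langle Z\psi,\psi\rangle=\langle XW\psi,\psi\rangle+\mu\|\Pi_{E_-}X^*\psi\|^2\ge\|\psi\|^2 .
\]

Define
\[
\Sigma=\Pi_{E_+^\perp}Z+\tfrac12(1+\|Z\|^2)\Pi_{E_+}.
\]
If $y=e+\psi$ with $e\in E_+$ and $\psi\in E_+^\perp$, then
\[
\langle\Sigma y,y\rangle\ge\|\psi\|^2-\|Z\|\|e\|\|\psi\|+\tfrac12(1+\|Z\|^2)\|e\|^2\ge\tfrac12\|y\|^2 .
\]
Set $G_+=Z\Sigma^{-1}$. From $\Pi_{E_+^\perp}\Sigma=\Pi_{E_+^\perp}Z$ we get $\Pi_{E_+^\perp}G_+=\Pi_{E_+^\perp}$. We have thus obtained
\[
X=G_+\,\Sigma W^{-1}\,G_-,\qquad \Ran(G_\pm-I)\subset E_\pm .
\]

By \eqref{pair} and $\|\beta_\pm\|\le2b_0$, the norm of $Q$ is bounded independently of $\eta$. The formulas above therefore bound $[G_\pm]$ independently of $\eta$ and $X$. Lemma \ref{gate} provides $\widetilde G_\pm\in\cR(J_\pm)$ with $\|\widetilde G_\pm-G_\pm\|\le C\eta$, where $C$ depends only on $M$ and the linked interval. So we can fix $\eta$, independently of $X$, such that
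\[
\widetilde\Sigma=\widetilde G_+^{-1}X\widetilde G_-^{-1}W
\]
satisfies $\|\widetilde\Sigma-\Sigma\|\le1/4$. Then $\widetilde\Sigma$ is coercive, and Lemma \ref{sweep} gives
\[
X=\widetilde G_+\,\widetilde\Sigma W^{-1}\,\widetilde G_-\in\cR(J_+)\cR(J_0)\cR(J_-)=\cR(J).\qedhere
\]
\end{proof}

The last lemma uses only $(H_1)$--$(H_2)$.

\begin{lemma}\label{two}
If $[a,b]$ and $[b,c]$ are linked, then $\cR([a,c])=GL(Y)$.
\end{lemma}

\begin{proof}
Let $V\in GL(Y)$ and $M=8[V]$. Lemma \ref{one} gives subspaces $E^1_\pm$ for $[a,b]$ and $E^2_\pm$ for $[b,c]$. Choose orthonormal vectors alternately from $E^1_-$ and $V^{-1}E^2_+$, and keep every second vector from each space. Do the same with $E^1_+$ and $E^2_-$. This gives orthogonal decompositions
\[
Y=Y_1\oplus Y_2\oplus Y_3=Z_1\oplus Z_2\oplus Z_3
\]
into infinite-dimensional subspaces, with
\[
Y_1\subset E^1_-,\qquad Y_2\subset V^{-1}E^2_+,\qquad Z_1\subset E^1_+,\qquad Z_2\subset E^2_- .
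\]
Let $O$ be an orthogonal operator with $OY_i=Z_i$ for each $i$. For $i=1,2$, let $\Gamma_i$ map $Z_i$ isometrically onto $Z_i^\perp$ and vanish on $Z_i^\perp$. Define
\[
X_1=\bigl(I+\tfrac13\Gamma_1+\tfrac13\Gamma_2\bigr)O,\qquad X_2=VX_1^{-1}.
\]
Then $\|X_1\|\le2$ and $\|X_1^{-1}\|\le3$, so $[X_1],[X_2]\le M$.

For $z\in Y$ and $i=1,2$, put $p_i=3O^*\Gamma_i^*z\in Y_i$ and $q_i=\Pi_{Z_i}z-3\Gamma_i^*z\in Z_i$. Since $X_1p_i=3\Gamma_i^*z+\Pi_{Z_i^\perp}z$, we have
\begin{equation}\label{split}
z=X_1p_i+q_i,\qquad\|p_i\|\le3\|z\|,\qquad\|q_i\|\le4\|z\| .
\end{equation}
For $i=1$, this is \eqref{cover} for $X_1$ and $E^1_\pm$. Hence $X_1\in\cR([a,b])$.

Given $y\in Y$, use \eqref{split} with $i=2$ and $z=X_1V^{-1}y$. Applying $X_2$ gives
\[
y=X_2q_2+Vp_2,\qquad q_2\in E^2_-,\quad Vp_2\in E^2_+,\quad\|q_2\|\le8[V]\|y\| .
\]
Hence $X_2\in\cR([b,c])$, and $V=X_2X_1\in\cR([a,c])$.
\end{proof}

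The three theorems now follow.

\begin{proof}[Proof of Theorem \ref{thm1}]
$(E_1)\Rightarrow(E_2)$ is immediate.

$(E_2)\Rightarrow(E_3)$ follows from Lemma \ref{obstruction} and $(H_3)$.

$(E_3)\Rightarrow(E_1)$. Let $[a,d]$ be any observable interval. By openness, $[b,d]$ is observable for some $b>a$. Then $(H_4)$ gives $\tau(a)<\tau(b)<d$, so $[a,d]$ is linked by Lemma \ref{link}. In particular, $[0,t_*]$ and $[t_*,T]$ are linked. Lemma \ref{two} and \eqref{PR} give $(E_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The assertions about the interior follow from Lemma \ref{sweep}(ii) and \eqref{PR}. For the others, we may assume $T_0<\infty$. Since $W_{J+a}=S(-a)W_JS(-a)^*$, we have $\tau(a)=a+T_0$. Thus $(H_4)$ holds, and $(E_3)$ is equivalent to $T>2T_0$.

It remains to check $(H_3)$, for which we use the compactness--uniqueness argument of \cite{BLR}. By translation, it suffices to consider an interval $[0,\ell]$ with $W_{[0,\ell]}$ Fredholm. The spaces
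\[
N_s=\ker W_{[0,s]}=\{\psi\mid B^*S(-t)^*\psi=0\text{ for }0\le t\le s\},\qquad s>0,
\]
decrease with $s$ and are finite-dimensional for $s$ near $\ell$. So $N_{s_1}=N_{s_2}$ for some $0<s_1<s_2\le\ell$. For $0\le r\le s_2-s_1$, the operator $S(-r)^*$ maps $N_{s_2}$ into $N_{s_1}$. By iteration, $N_{s_1}$ is invariant under $S(-r)^*$ for all $r\ge0$. Hence $N_{s_1}\subset N_s$ for every $s$, and taking $s>T_0$ gives $N_{s_1}=\{0\}$.

Thus $W_{[0,\ell]}$ is injective, self-adjoint and Fredholm, so it is invertible. Theorem \ref{thm1} now gives the rest of (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
If $\cP_{mT}=GL(Y)$, then $[0,mT]$ is observable by Lemma \ref{sweep}(ii).

Conversely, let $n$ be the smallest integer for which $[0,nT]$ is observable. By \eqref{shift}, no $W_{[kT,(k+1)T]}$ is compact, since otherwise $W_{[0,nT]}$ would be compact. Take $J_-=[0,nT]$, $J_0=[nT,2nT]$ and $J_+=[2nT,(2n+1)T]$. Since $W_{J_-}$ and $W_{J_0}$ are invertible, $[0,(2n+1)T]$ is linked. So is its translate by $(2n+1)T$, and Lemma \ref{two} gives $m\le4n+2$.

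Now assume $(H_3)$. We have $\tau(0)<\tau(T)=\tau(0)+T<(n+1)T$. By Lemma \ref{link}, $[0,(n+1)T]$ is linked, and Lemma \ref{two} gives $m\le2n+2$.

For the lower bound, apply Lemma \ref{obstruction} with period $mT$. By $(H_3)$, there is $t$ such that $[0,t]$ and $[t,mT]$ are observable. The minimality of $n$ forces $t>(n-1)T$. So $[(n-1)T,mT]$ is observable, and by \eqref{shift}, so is $[0,(m-n+1)T]$. Hence $m-n+1\ge n$.
\end{proof}

\section{Further discussions}

\subsection{On the hypotheses}

Reversibility is forced by the question. Suppose that $A$ only generates a semigroup, as in \cite{Xu}, and that some $\Phi_K(T,0)$ is invertible. The evolution property then bounds $\Phi_K(t,0)$ and $\Phi_K(T,T-t)^*$ from below, uniformly in $t\in[0,T]$. As $t\to0$, their norm distances to $S(t)$ and $S(t)^*$ tend to zero. So $S(t)$ is invertible for small $t$, and $S(\cdot)$ extends to a group.

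Hypothesis $(H_4)$ cannot be removed from Theorem \ref{thm1}. Let $Y=U=Y_1\oplus Y_2$, with both summands infinite-dimensional. Take $A=D=0$, $T=4$ and
\[
B(t)=\Pi_{Y_1}\ \text{ on }[0,1)\cup[3,4),\qquad B(t)=\Pi_{Y_2}\ \text{ on }[1,3).
\]
Each $W_J$ is scalar on $Y_1$ and on $Y_2$, so $(H_3)$ holds. Statement $(E_3)$ holds with $t_*=2$.

For any feedback, put $X(t)=\Phi_K(t,0)$ and $P=X(4)$. The vector $X(t)^*\psi$ is constant as long as $B(t)^*\psi=0$. Therefore
\[
X(1)^*Y_2=Y_2,\qquad X(1)^*Y_1=X(3)^*Y_1,\qquad X(3)^*Y_2=P^*Y_2 .
\]
So $Y_2$ and $P^*Y_2$ have a common complement. This excludes every orthogonal $P$ with $P^*Y_2\subsetneq Y_2$, and $(E_1)$ fails. For the general theory of common complements, see \cite{LT}.

We do not know an exact criterion for $(E_1)$ under $(H_1)$--$(H_2)$ alone. In that generality, Lemma \ref{obstruction} gives a necessary condition and Lemma \ref{two} a sufficient one.

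\subsection{Connection with detectability and sampled feedback}

Three properties of $\cP_T$ correspond to three inequalities.
\begin{itemize}
\item It contains an operator of spectral radius less than one if and only if the detectability inequality holds over some number of periods \cite{Xu}.
\item It has nonempty interior if and only if \eqref{obs} holds over one period.
\item Under $(H_3)$--$(H_4)$, it equals $GL(Y)$ if and only if \eqref{obs} holds on two consecutive parts of one period.
\end{itemize}

The second interval is needed because the feedback has no memory. Consider instead a sampled law $u(t)=F(t)y(kT)$ on $[kT,(k+1)T)$, as in \cite{Kabamba}. If $[0,T]$ is observable, the choice
\[
F(t)=\cB(t)^*W_{[0,T]}^{-1}\bigl(\Phi(0,T)P-I\bigr),\qquad 0\le t<T,
\]
produces any prescribed $P\in\cL(Y)$. Under such a law the transition operator may become singular within a period. Under $u(t)=K(t)y(t)$ it must stay invertible, which is what Lemma \ref{obstruction} exploits.

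\subsection{Examples}

\begin{example}\label{exwave}
Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary. Let $b\in C^\infty(\mathcal M;\R)$ and $\omega=\{b\ne0\}$. Consider
\[
w_{tt}-\Delta w+w=b(x)u,\qquad Y=H^1(\mathcal M)\times L^2(\mathcal M),\qquad U=L^2(\mathcal M).
\]
Let $T_\omega$ be the infimum of the $\ell$ such that every geodesic segment of length $\ell$ meets $\omega$. The system is exactly controllable in every time greater than $T_\omega$ and in no time less than $T_\omega$; see \cite{BLR,BG,LL}. Thus $T_0=T_\omega$.

By Theorem \ref{thm2}, every invertible operator on the energy space is the Poincar\'e map of a bounded $T$-periodic feedback acting in $\omega$ if and only if $T>2T_\omega$.
\end{example}

\begin{example}
Let $Y=U=L^2(\R/\mathbb Z)$ and $0<\ell<1$. Consider
\[
y_t+y_x+q(x,t)y=\chi_{\omega(t)}(x)u,\qquad \omega(t)=(g(t),g(t)+\ell)\bmod 1 .
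\]
Here $q$ is continuous, $g$ is of class $C^1$ with $g'<1$, and both are $T$-periodic in $t$. Solving along characteristics shows that $W_J$ is multiplication by
\[
\int_J\exp\Bigl(2\int_0^tq(x+s,s)\,ds\Bigr)\chi_{\omega(t)}(x+t)\,dt .
\]
A Fredholm multiplication operator on $L^2(\R/\mathbb Z)$ is invertible, so $(H_3)$ holds.

Put $\theta(t)=t-g(t)$, so that $\theta'$ lies between two positive constants. The condition $x+t\in\omega(t)$ means $x+\theta(t)\in(0,\ell)\bmod1$. Hence $[a,b]$ is observable if and only if $\theta(b)-\theta(a)>1-\ell$. Thus $\tau(a)=\theta^{-1}(\theta(a)+1-\ell)$, and $(H_4)$ holds.

Since $\theta(T)-\theta(0)=T$, Theorem \ref{thm1} shows that $\cP_T=GL(Y)$ if and only if $T>2(1-\ell)$. By contrast, the criterion of \cite{Xu} shows that this system is periodically stabilizable for every $T>0$.
\end{example}

\end{document}
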